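# Well-posed surface objectives for shape optimization with the incompressible Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies which surface objectives can be minimized over the shape of a no-slip obstacle in a steady Navier–Stokes flow in two or three dimensions. For continuous integrands of at most quadratic growth in wall shear and pressure, lower semicontinuity under uniformly Lipschitz convergence of the wall is shown to be equivalent to an inequality for Stokes flow past periodic walls. The objectives that are continuous under this convergence are exactly the combinations of four explicit vector densities, where in the plane the integrand is assumed to be $C^2$. Among flows of bounded norm in uniformly Lipschitz classes, optimal shapes then exist without curvature bounds for the mean-square and the peak wall shear. Under explicit slope bounds they also exist for matching a target shear magnitude and, in the plane, a target pressure. For the $L^q$ norm of the wall shear, $q\ge1$, the exponent $1+\sqrt3/2$ is critical. Above it, minimizers exist for small slopes. Below it, every smooth obstacle with a nondegenerate flow is arbitrarily close to smooth obstacles with almost the same flow and force on which this norm is almost zero.

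**Keywords:** shape optimization, Navier–Stokes, wall shear stress, lower semicontinuity, null Lagrangian.

## 1. Introduction

Many design goals in fluid dynamics are integrals over the wall of a function of shear, pressure and normal. Schmidt and Schulz (2010) computed the shape gradient for such objectives in great generality. A gradient, however, does not tell whether there is a shape for a descent method to find. The obstruction is wall roughness. A corrugation of small height and fixed slope hardly changes the flow, yet it changes the stress on the wall by an amount of order one.

Existence results have so far avoided this effect. Drag and dissipation can be written as volume integrals and are therefore accessible in Lipschitz domains, see Bello et al. (1997) and Henrot and Privat (2010). Nonlinear functions of boundary derivatives have been treated in classes of smoother walls, for instance under a uniform ball condition by Dalphin (2020), and with regular conformal parameters for wall shear matching by Leithäuser, Pinnau and Feßler (2014). Garcke et al. (2015) consider general surface objectives for Navier–Stokes flow and obtain minimizers for a phase field approximation. We know of no earlier criterion that separates good surface objectives from bad ones.

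The present work gives such a criterion and evaluates it. Theorem 2 characterizes lower semicontinuity by a cell inequality. Theorem 3 lists all objectives that are insensitive to roughness. Theorems 4 and 5 draw the consequences for shear and pressure objectives. The model is the theory of quasiconvexity and null Lagrangians of Morrey (1952), Ball (1977) and Ball, Currie and Olver (1981), and we use the blow-up method of Fonseca and Müller (1992). Here the stress depends nonlocally on the wall, so both the cell problem and the list of null Lagrangians are different. Testing with Fourier modes of the wall is familiar from work on shape Hessians, see Schmidt and Schulz (2009) and Kusch, Schmidt and Gauger (2018).

Section 2 states the problem, and Section 3 collects the facts about Lipschitz walls that are needed. Section 4 contains the two characterizations. Section 5 applies them.

## 2. The optimization problem

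Let $d\in\{2,3\}$ and let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. Its boundary is split into a Dirichlet part $\Gamma_+$ and an outflow part $\Gamma_-$, both with nonempty relative interior. An obstacle $K\subset D$ is the closure of a Lipschitz domain with connected boundary $\Gamma$, the *wall*. The fluid occupies $\Omega=D\setminus K$, with outer normal $n$. We scale the viscosity to one and consider

$$\min\ J_g:=\int_\Gamma g(x,b,p,n)\,dS,\qquad b:=D_nu, \tag{1}$$

subject to

$$\begin{aligned}-\Delta u+\rho\,(Du)u+\nabla p&=\rho G,\quad \operatorname{div}u=0&&\text{in }\Omega,\\ u=u_+\ \text{ on }\Gamma_+,\qquad u&=0\ \text{ on }\Gamma,\qquad pn-D_nu=0&&\text{on }\Gamma_-.\end{aligned} \tag{2}$$

Here $\rho>0$, $G$ is smooth on $\bar D$, and $u_+$ is the trace of an $H^1$ field. A *state* is a triple $\sigma=(\Gamma,u,p)$, where $(u,p)\in H^1\times L^2$ is a weak solution of (2), extended by zero to $K$. Uniqueness is not assumed. A state is *nondegenerate* if the homogeneous linearization of (2) has only the zero solution. This holds, for example, when $\rho\|u\|_{H^1}$ is small.

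On the wall, $Du=b\otimes n$ and $b\cdot n=0$. Thus the *wall value* $m=(b,p,n)$ lies in
$$\mathcal M=\{(b,p,n):\ |n|=1,\ b\cdot n=0\}.$$
We write $|m|^2=|b|^2+p^2$. Unless stated otherwise, $g$ is continuous on $\bar D\times\mathcal M$ and

$$|g(x,m)|\le C(1+|m|^2). \tag{3}$$

The compatibility condition on $g$ in Schmidt and Schulz (2010) is not needed. It concerns the extension of $g$ off $\mathcal M$ and can be arranged by adding a multiple of $b\cdot n$, in the spirit of Arian and Salas (1999).

**Definition 1 (Convergence).** *A chart is a cylinder $Q\times I\Subset D$ in orthonormal coordinates $(y,z)$, with $Q$ a cube, in which the fluid is $\{z<h(y)\}$ and $h(\bar Q)\subset I$. Walls $\Gamma_k$ converge to $\Gamma$ with slope $L$ if the following holds for large $k$. Finitely many common charts cover $\Gamma$ and $\Gamma_k$, the obstacles agree outside them, and in each chart $h_k\to h$ uniformly and $\limsup\operatorname{Lip}h_k\le L$. States converge if their walls converge with some slope and $(u_k,p_k)\rightharpoonup(u,p)$ in $H^1(D)\times L^2(D)$.*

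**Definition 2 (Semicontinuity, stability).** *$J_g$ is lower semicontinuous if $J_g(\sigma)\le\liminf J_g(\sigma_k)$ for all data $G,u_+$ and all convergent sequences $\sigma_k\to\sigma$. It is stable if $J_g$ and $-J_g$ are both lower semicontinuous.*

For the existence results, fix a compact set $D'\subset D$, a volume, a radius $R_0$ and a bound $M$. The class $\mathcal A(L)$ consists of the states with three properties:

- $K\subset D'$, and $K$ has the given volume.
- Each point of $\Gamma$ is the centre of a cylinder of radius $R_0$ and half-height $(L+1)R_0$ in which $K$ is the epigraph of an $L$-Lipschitz function.
- $\|u\|_{H^1}+\|p\|_{L^2}\le M$.

The last bound replaces an a priori estimate, which is not available for large data with this outflow condition. By the Arzelà–Ascoli theorem, any sequence of such walls has a subsequence that converges with slope $L$ to a wall of the same kind, see Chenais (1975).

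## 3. Review on flow near Lipschitz walls

### 3.1. Wall stress

We use interior Stokes estimates, the Bogovskii operator and the corresponding pressure estimate as in Galdi (2011). The one deep ingredient is the following result of Fabes, Kenig and Verchota (1988), in the form given by Mitrea and Wright (2012).

**Theorem 1 (Regularity problem).** *Let $U\subset\mathbb R^d$ be a bounded Lipschitz domain with connected boundary. There are $r_0>2$ and $C$, depending only on its size and Lipschitz character, with the following property. Let $2\le r\le r_0$, and let $(v,\pi)\in H^1\times L^2$ solve the homogeneous Stokes system with $\int_U\pi=0$ and $v|_{\partial U}\in W^{1,r}(\partial U)$. Then the nontangential maximal functions of $Dv$ and $\pi$ have $L^r(\partial U)$ norm at most $C\|v\|_{W^{1,r}(\partial U)}$. Nontangential limits exist almost everywhere and are consistent with the tangential derivatives of the trace.*

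**Lemma 1 (Local estimate).** *Let $h$ be $L$-Lipschitz on a cube $Q$, and let $U=\{y\in Q,\ 0<h(y)-z<\ell\}$. Define $U'$ in the same way with a cube $Q'\Subset Q$ and depth $\ell/2$. Let $-\Delta v+\nabla\pi=F$ and $\operatorname{div}v=0$ in $U$, and put*
$$v^*(y)=\sup\{|Dv|(y,z)+|\pi|(y,z):\ (y,z)\in U'\}.$$
*There are $r_0\in(2,3]$ and $C$, depending only on $L,Q,Q',\ell$, such that for $2\le r\le r_0$*

$$\|v^*\|_{L^r(Q')}+\|(Dv,\pi)\|_{L^3(U')}\le C\big(\|v\|_{H^1(U)}+\|\pi\|_{L^2(U)}+\|F\|_{L^2(U)}+\|v(\cdot,h)\|_{W^{1,r}(Q)}\big).$$

*For $r=2$, the $L^{3/2}$ norm of $F$ suffices. The vertical limits of $Dv$ and $\pi$ exist almost everywhere.*

*Proof.* Subtract the Stokes volume potential of $F$. Its velocity gradient and pressure lie in $W^{1,a}$, where $a=3/2$ or $a=2$. For such a function $f$,
$$\sup_z|f|^r\le C\int\big(|f|^r+|f|^{r-1}|\partial_zf|\big)\,dz .$$
Hölder's and Sobolev's inequalities give the claim for the potential.

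For the remainder, consider the domains of the same form between $U'$ and $U$. By Fubini's theorem, on the sides and bottom of one of them the $W^{1,2}$ norm is controlled by the $H^1(U)$ norm. Theorem 1 there gives the case $r=2$. It also gives the $L^3$ bound, because the $L^{2d/(d-1)}$ norm in a Lipschitz domain is controlled by the $L^2$ norm of the nontangential maximal function. With this $L^3$ bound, the same argument on a smaller domain gives $2<r\le r_0$. ∎

For a state we have $F=\rho G-\rho(Du)u\in L^{3/2}$. Lemma 1 gives $Du\in L^3$ near the wall, hence $F\in L^2$ there, and then $|m|\in L^r(\Gamma)$ for some $r>2$. All bounds depend only on the charts, the data and $\|u\|_{H^1}+\|p\|_{L^2}$. In particular, (1) is well defined.

### 3.2. Moving walls

**Lemma 2 (Compactness).** *A sequence of states that is bounded in $H^1\times L^2$ and has convergent walls has a convergent subsequence. Convergent states converge strongly in $H^1_{loc}(D)\times L^2_{loc}(D)$, and their wall values are bounded in $L^r$ for some $r>2$.*

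*Proof.* A weak limit vanishes on $K$. It solves (2), because test fields vanishing near $\Gamma$ are dense. Away from the walls, interior estimates give strong convergence. Near the walls, $(Du_k,p_k)$ is bounded in $L^3$, so thin layers contribute uniformly little to the $L^2$ norm. The last claim was noted above. ∎

**Lemma 3 (Persistence).** *Let $\sigma$ be nondegenerate and $\Gamma_k\to\Gamma$. For large $k$ there are nondegenerate states $\sigma_k\to\sigma$ with walls $\Gamma_k$, and $u_k\to u$ strongly in $H^1(D)$.*

*Proof.* Let $H$ be the space of solenoidal $H^1(D)$ fields vanishing on $\Gamma_+$, with the Dirichlet product. Let $P_k$ and $P$ be the orthogonal projections onto the fields vanishing on $K_k$ and $K$. Fields vanishing near $K$ are dense in $PH$, and weak limits of elements of $P_kH$ lie in $PH$. Hence $P_k\to P$ strongly.

Write $u=u_0+v$, with $u_0$ solenoidal and zero near $K$, and $v\in PH$. The equation for the wall $\Gamma_k$ reads $v_k=P_kT(v_k)$, where
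$$(T(v),\phi)=\int_D-Du_0:D\phi+\rho\big(G-D(u_0+v)(u_0+v)\big)\cdot\phi .$$
The map $T$ is $C^1$, and $T'(v)$ is compact because $H\subset L^4$ is compact. So $I-PT'(v)$ is invertible by nondegeneracy, and $P_kT'(v)\to PT'(v)$ in norm. The contraction principle gives solutions $v_k\to v$ with invertible linearization.

The divergence has uniformly bounded right inverses on the test spaces of the domains $\Omega_k$. The pressures are therefore unique and bounded, and they converge by Lemma 2. ∎

### 3.3. Periodic walls

A *profile* is a wall $z=A\cdot y+\varphi(y)$ in orthonormal coordinates, where $\varphi$ is Lipschitz and periodic with respect to a cubic lattice. Its *slope* is $\|A+\nabla\varphi\|_\infty$. Its mean normal is $n_0=(-A,1)/W_0$, where $W_0=\sqrt{1+|A|^2}$.

Given $m_0=(b_0,p_0,n_0)\in\mathcal M$, the *cell flow* is the Stokes flow $(v,\pi)$ below this wall such that:

- $v=0$ on the wall;
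- $\tilde v:=v-(n_0\cdot x)b_0$ and $\pi$ are periodic;
- $D\tilde v$ and $\pi-p_0$ are square integrable over one period.

This is the usual boundary layer problem, see Achdou, Pironneau and Valentin (1998) and Jäger and Mikelić (2001). The field $\tilde v$ minimizes the Dirichlet integral among periodic solenoidal fields with its trace. By Fourier expansion, $D\tilde v$ and $\pi-p_0$ decay exponentially with depth and have mean zero on planes below the roughness.

With $m$ the wall value of the cell flow and $Q$ the period cube, put
$$\langle f\rangle=\frac1{W_0|Q|}\int_{\text{one period}}f(m)\,dS .$$
This average does not change when the profile is translated or dilated.

**Lemma 4 (Cell estimates).** *Let the period be one and $|A|+\|\varphi\|_{W^{1,\infty}}\le L$. On one period of a layer of fixed depth below the wall,*
$$\|\tilde v\|_{H^1}+\|\pi-p_0\|_{L^2}\le C|b_0|\,\|\varphi\|_{H^{1/2}}. \tag{4}$$
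*On the wall, for $2\le r\le r_0$,*
$$\|b-b_0\|_{L^r}+\|p-p_0\|_{L^r}\le C|b_0|\,\|\nabla\varphi\|_{L^r}. \tag{5}$$

*Proof.* The trace of $\tilde v$ is $-\varphi b_0/W_0$. Its flux is zero, since $b_0\cdot n_0=0$ and $\int\varphi\nabla\varphi=0$. It therefore has a periodic solenoidal extension of bounded depth with norm at most $C|b_0|\|\varphi\|_{H^{1/2}}$. Minimality, Poincaré's inequality and the pressure estimate give (4). For (5), translate so that $\varphi$ has mean zero, and apply Lemma 1 to $(\tilde v,\pi-p_0)$. ∎

## 4. Semicontinuity and stability for the general Navier–Stokes problem

### 4.1. The cell inequality

**Definition 3 (Cell inequality).** *The integrand $g$ satisfies the cell inequality if*
$$\langle g(x,\cdot)\rangle\ge g(x,m_0) \tag{6}$$
*for all $x\in D$, all profiles and all $m_0$ with the corresponding mean normal. It satisfies the cell inequality for slope $L$ if (6) holds for the profiles of slope at most $L$.*

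**Lemma 5 (Blow-up).** *Let $\sigma_k\to\sigma$. In a chart with $\limsup\operatorname{Lip}h_k\le L$, put*
$$f_k(y)=g\big((y,h_k(y)),m_k(y)\big)\sqrt{1+|\nabla h_k(y)|^2},$$
*and suppose that $f_k\rightharpoonup f$ in $L^1_{loc}$. For a point $y_0$, write $x_0=(y_0,h(y_0))$, $A=\nabla h(y_0)$ and $m_0=m(y_0)$. Then the following hold for almost every $y_0$.*

*(i) There are profiles with mean normal $n_0$ and slopes at most $L+o(1)$ such that $f(y_0)=W_0\lim_j\langle g(x_0,\cdot)\rangle_j$. In particular, $|f(y_0)|\le C(L)(1+|m_0|^2)$.*

*(ii) If $\nabla h_k\to\nabla h$ in measure near $y_0$, then $f(y_0)=W_0\,g(x_0,m_0)$.*

*(iii) If $h_k=A\cdot y+2^{-k}\varphi(2^ky)$ near $y_0$, with $\varphi$ of period one, then $f(y_0)=W_0\langle g(x_0,\cdot)\rangle$ for this profile.*

*Proof.* Put
$$e_i(y)=\sup_{0<h(y)-z<1/i}\big(|Du(y,z)-b(y)\otimes n(y)|+|p(y,z)-p(y)|\big)^2 .$$
By Lemma 1, the $e_i$ are locally integrable and tend to zero almost everywhere. Choose $y_0$ such that $h$ is differentiable there and $e_i(y_0)\to0$. Require also that $y_0$ be a Lebesgue point of $f$, $\nabla h$ and all $e_i$, and an $L^2$ Lebesgue point of $(b\otimes n,p)$. Then the mean of $|Du-b_0\otimes n_0|^2+|p-p_0|^2$ over $\Omega\cap B_\lambda(x_0)$ tends to zero with $\lambda$.

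Let $\lambda_j=2^{-j}$, and rescale $X=(Y,Z)=(x-x_0)/\lambda_j$:
$$v_j(X)=u_{k_j}(x)/\lambda_j,\qquad \pi_j(X)=p_{k_j}(x).$$
Denote the rescaled wall by $Z=H_j(Y)$, and the centred unit cube by $Q_1$. By Lemma 2, we can choose $k_j$ so large that:

- $H_j\to A\cdot Y$ uniformly on $2Q_1$;
- $(v_j-(n_0\cdot X)b_0,\ \pi_j-p_0)\to0$ in $H^1\times L^2$ on the layer of unit depth below $H_j$;
- the mean of $f_{k_j}$ over $y_0+\lambda_jQ_1$ tends to $f(y_0)$.

The pair $(v_j,\pi_j)$ solves the Stokes system with force $\lambda_j\rho G-\lambda_j^2\rho(Dv_j)v_j$. As after Lemma 1, this force tends to zero locally in $L^2$ up to the wall, and the wall values are bounded in $L^r(Q_1)$ for some $r>2$.

Choose cut-off functions $0\le\chi_j\le1$ supported in $Q_1$, equal to one on cubes that exhaust $Q_1$, and satisfying $\|\nabla\chi_j\|_\infty\|H_j-A\cdot Y\|_\infty\to0$. Extend $\varphi_j=\chi_j(H_j-A\cdot Y)$ periodically. These profiles have slope at most $L+o(1)$, and $\|\varphi_j\|_{H^{1/2}}\to0$. By (4), their cell flows for $m_0$ converge to the same shear flow as $(v_j,\pi_j)$.

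Over any $Q'\Subset Q_1$, the two walls coincide for large $j$. Lemma 1, applied to the difference of the two flows, shows that their wall values differ by $o(1)$ in $L^2(Q')$. Both sequences of wall values are bounded in $L^r(Q_1)$, so by (3) the integrands are equi-integrable. Their integrals over $Q_1$ therefore differ by $o(1)$. This proves (i), where the bound follows from (5).

In case (ii) we can also arrange that $\nabla H_j\to A$ in measure. Then $\nabla\varphi_j\to0$ in $L^r$, and (5) gives $\langle g\rangle_j\to g(x_0,m_0)$. In case (iii), $H_j-A\cdot Y$ is already periodic when $k_j\ge j$, and it is a translated dilate of $\varphi$. We use it as $\varphi_j$, without a cut-off. ∎

By Lemma 2, weak limits $f$ always exist along subsequences. By a partition of unity, they determine the limit of $J_g(\sigma_k)$.

**Theorem 2 (Characterization of lower semicontinuity).** *Let $g$ be continuous and satisfy (3). Then $J_g$ is lower semicontinuous if and only if $g$ satisfies the cell inequality. If the cell inequality holds for slope $L'$, then $J_g$ is lower semicontinuous along all sequences converging with slope $L<L'$.*

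*Proof.* Both sufficiency statements follow from Lemma 5(i), which gives $f(y_0)\ge W_0g(x_0,m_0)$ almost everywhere.

For necessity, suppose that (6) fails for some $x_0$, $m_0$ and a profile $(A,\varphi)$ of period one. Take the origin at $x_0$, and choose an obstacle whose wall near $0$ is the plane $\zeta:=n_0\cdot x=0$. Let $\chi_R$ be a cut-off at scale $R$ that equals one near $0$, and put
$$u=\operatorname{div}\big(\tfrac12\chi_R\zeta^2(b_0\otimes n_0-n_0\otimes b_0)\big),\qquad p=\chi_Rp_0 .$$
Then $u$ is solenoidal, vanishes on the plane, and equals $\zeta b_0$ near $0$. Define $G$ by (2), with $u_+=0$. Since $\|Du\|_{L^2}^2=O(R^d)$, this state is nondegenerate for small $R$.

Let $Q_0$ be a small cube over which $m=m_0$ and $\langle g(x,\cdot)\rangle-g(x,m_0)\le-c<0$. Let $0\le\chi\le1$ be supported in $Q_0$ and equal to one on a concentric cube $Q_0'$. Put $h_k=A\cdot y+\chi(y)2^{-k}\varphi(2^ky)$, and take the states of Lemma 3. We use Lemma 5(iii) on $Q_0'$, (i) on $Q_0\setminus Q_0'$, and (ii) elsewhere. This gives
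$$\limsup J_g(\sigma_k)\le J_g(\sigma)-c|Q_0'|+C|Q_0\setminus Q_0'|,$$
with $C$ independent of $\chi$. The right side is less than $J_g(\sigma)$ when $Q_0'$ nearly fills $Q_0$. ∎

### 4.2. Conservation laws

Consider the vector densities
$$N_1=n,\qquad N_2=pn-b,\qquad N_3=|b|^2n,\qquad N_4=p^2n-2p\,b. \tag{7}$$
The second is the force on the obstacle. The third comes from the classical Rellich identity, or energy-momentum tensor. The fourth comes from a Maxwell-type stress tensor for pressure and vorticity.

**Lemma 6 (Conserved averages).** *Every cell flow satisfies $\langle N_i\rangle=N_i(m_0)$ for $i=1,\dots,4$.*

*Proof.* With $R=Dv-Dv^T$, put
$$\begin{aligned}T_1&=I,\qquad T_2=\pi I-Dv,\qquad T_3=2Dv^TDv-2\pi Dv^T-|Dv|^2I,\\ T_4&=\pi^2I-2\pi R+2R^2+\tfrac12|R|^2I+T_3 .\end{aligned}$$
The rows of $T_2$ are solenoidal, and $(\operatorname{div}T_3)_i=2\partial_iv\cdot(\Delta v-\nabla\pi)=0$. Since $\operatorname{div}R=\nabla\pi$, we have $\operatorname{div}(\pi^2I-2\pi R)=-2R\nabla\pi$. The identity $\partial_kR_{ij}+\partial_iR_{jk}+\partial_jR_{ki}=0$ gives
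$$\operatorname{div}R^2=R\nabla\pi-\tfrac14\nabla|R|^2 .$$
Hence $\operatorname{div}T_4=0$.

Suppose that $Dv=b\otimes n$ with $b\cdot n=0$. Then $Rn=b$, $R^2n=-|b|^2n$ and $|R|^2=2|b|^2$, so $T_in=N_i$. This applies both on the wall and to the limiting shear flow. Apply the divergence theorem on one period, between the wall lowered by $\delta$ and a deep plane. Let the depth tend to infinity, and let $\delta\to0$ using $v^*\in L^2$. ∎

### 4.3. Small corrugations

Fix an orthonormal frame $(\xi,\eta,n_0)$, and parametrize wall values by $(\theta,p,\omega,w)$ through
$$t=\cos\theta\,\xi+\sin\theta\,n_0,\qquad n=-\sin\theta\,\xi+\cos\theta\,n_0,\qquad b=\omega t+w\eta .$$
For $d=2$, omit $\eta$ and $w$. Define the *Legendre operator*

$$\mathcal L_\xi=(\partial_\theta+2\omega\partial_p)^2+4\omega^2\partial_\omega^2+4\omega w\,\partial_\omega\partial_w+w^2\partial_w^2-4\omega\partial_\omega-w\partial_w+1. \tag{8}$$

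**Lemma 7 (Sinusoidal wall).** *Let $g$ be $C^2$ near $m_0$. For the profile of height $\varepsilon\sin y_1$ over $n_0^\perp$, where $y_1=\xi\cdot x$,*
$$\langle g\rangle=g(m_0)+\tfrac14\varepsilon^2\,\mathcal L_\xi g(m_0)+o(\varepsilon^2).$$

*Proof.* After flattening the wall, the implicit function theorem and elliptic regularity show that the cell flow depends smoothly on $\varepsilon$, up to the wall. Its first-order term is the decaying Stokes flow in $z<0$ with trace $-b_0\sin y_1$. In the frame $(\xi,\eta,n_0)$, this flow is
$$v'=e^z\big(-\omega_0(1+z)\sin y_1,\ -w_0\sin y_1,\ \omega_0z\cos y_1\big),\qquad \pi'=2\omega_0e^z\cos y_1 .$$
Up to $O(\varepsilon^2)$, the wall values are therefore
$$\theta=\varepsilon\cos y_1,\quad p=p_0+2\varepsilon\omega_0\cos y_1,\quad \omega=\omega_0(1-2\varepsilon\sin y_1),\quad w=w_0(1-\varepsilon\sin y_1).$$
The angle $\theta$ has no second-order term, and $dS=(1+\frac12\varepsilon^2\cos^2y_1+O(\varepsilon^4))\,dy$.

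Taylor expansion now gives the asserted formula with the second-order and zeroth-order terms of (8). It also gives a term $c_p\partial_p+c_\omega\partial_\omega+c_w\partial_w$, whose coefficients do not depend on $g$. By Lemma 6, the resulting operator annihilates $b-pn=\omega t+w\eta-pn$. Since $\partial_\theta t=n$ and $\partial_\theta n=-t$, this reads
$$(4\omega+c_\omega)t-c_pn+(w+c_w)\eta=0 .$$
Thus $c_\omega=-4\omega$, $c_p=0$ and $c_w=-w$. ∎

**Lemma 8 (Kernel in space).** *Let $d=3$, and let $g$ be smooth on $\mathcal M\cap\{b\ne0\}$ with $\mathcal L_\xi g=0$ for all $\xi$. Then $g=\sum a_i\cdot N_i$ there, with constant vectors $a_i$.*

*Proof.* Fix $m$ and let $\xi$ run through the unit circle of $n^\perp$. The rotation $\partial_\theta$ and the number $\omega=b\cdot\xi$ are linear in $\xi$. The derivatives with respect to $b$ alone in (8) are
$$D_b^2g[b+\omega\xi,\,b+\omega\xi]-D_bg\cdot(b+3\omega\xi).$$
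Hence the only term of degree four in $\xi$ is $(b\cdot\xi)^2D_b^2g[\xi,\xi]$. Its fourth harmonic must vanish. As $b\ne0$, this forces $D_b^2g$ to be a multiple of the identity on $n^\perp$. Differentiating once more shows that the multiple does not depend on $b$. The punctured plane is connected, so
$$g=g_0(p,n)+g_1(p,n)\cdot b+g_2(p,n)|b|^2 .$$

Put $\beta=g_1\cdot t$. Comparing the coefficients of $1$, $w^2$, $\omega w^2$, $\omega$ and $\omega^3$ in $\mathcal L_\xi g=0$ gives, along every great circle of normals,
$$\begin{gathered}\partial_\theta^2g_0+g_0=0,\qquad \partial_\theta^2g_2+g_2=0,\qquad \partial_\theta\partial_pg_2=0,\\ \partial_\theta^2\beta-3\beta+4\partial_\theta\partial_pg_0=0,\qquad \partial_p^2\beta+\partial_\theta\partial_pg_2=0 .\end{gathered}$$
By the first two equations, the 1-homogeneous extensions of $g_0$ and $g_2$ in $n$ are linear on every plane through the origin, and hence linear. So $g_0=a(p)\cdot n$ and $g_2=a_3(p)\cdot n$. The third equation makes $a_3$ constant. The fourth has the unique periodic solution $\beta=-a'(p)\cdot t$. The fifth then gives $a'''=0$. Writing $a=a_1+a_2p+a_4p^2$ proves the claim. ∎

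**Lemma 9 (Kernel in the plane).** *Let $d=2$, and let $g\in C^2(\mathcal M)$ satisfy (3) and $\mathcal L_\xi g=0$. Then $g=\sum a_i\cdot N_i$ with constant vectors $a_i$.*

*Proof.* The $k$-th Fourier coefficient $\gamma(p,\omega)$ of $g$ in $\theta$ has quadratic growth and solves
$$4\omega^2\gamma_{\omega\omega}-4\omega\gamma_\omega+(2\omega\partial_p+ik)^2\gamma+\gamma=0. \tag{9}$$

First let $k=1$ and $Z=\omega-ip$. Then (9) becomes $\omega\Delta\gamma=2\partial_{\bar Z}\gamma$, which implies $\partial_Z\Delta\gamma=0$ for $\omega\neq0$. Being continuous, $\Delta\gamma$ is antiholomorphic in the whole plane. The mean value property with a smooth kernel, two integrations by parts and the growth of $\gamma$ show that $\Delta\gamma$ is bounded. It is thus a constant $2c$. Then $\gamma-c\omega^2$ is holomorphic, so it is a polynomial in $Z$ of degree at most two. The modes $k=\pm1$ therefore lie in a real space of dimension eight. By Lemmas 6 and 7, this space contains the eight independent components of (7), so they span it.

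Now let $|k|\ne1$. We show that $\gamma=0$ for $\omega>0$; the case $\omega<0$ is symmetric. Comparing the orders $1,\omega,\omega^2$ in (9) gives $\gamma=o(\omega^2)$ as $\omega\to0$, locally uniformly in $p$. After mollifying in $p$, all $p$-derivatives of $\gamma$ are solutions with the same property.

Let $\Lambda=4\omega^2\Delta-4\omega\partial_\omega+1$. By Kato's inequality, $\Lambda|\gamma|\ge0$ where $\gamma\neq0$. On the rectangle $E_R=\{|p|<R,\ 0<\omega<R\}$, put
$$\Phi=\frac\omega R+\frac\omega{r_+}+\frac\omega{r_-},$$
where $r_\pm$ are the distances to the two lower corners. Direct calculation gives $\Lambda\Phi=-3\Phi$, so $|\gamma|/\Phi$ has no positive interior maximum. This quotient tends to zero at the bottom, and $\Phi\ge1$ on the other three sides. Hence $|\gamma|\le\Phi\sup_{E_R}|\gamma|$.

The interior gradient estimate for (9) on discs of radius $\omega/4$ now gives
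$$\sup_{E_{R/2}}|\gamma_p|\le CR^{-1}\sup_{E_R}|\gamma| .$$
Apply this three times and let $R\to\infty$. We obtain $\partial_p^3\gamma=0$, so $\gamma$ is a polynomial in $p$. Its leading coefficient $c(\omega)$ solves
$$4\omega^2c''-4\omega c'+(1-k^2)c=0,$$
whose exponents are $1\pm\frac12\sqrt{3+k^2}$. No nonzero solution is both $o(\omega^2)$ at zero and $O(\omega^2)$ at infinity. Hence $\gamma=0$. ∎

**Theorem 3 (Classification of stable objectives).** *Let $g$ be continuous and satisfy (3). If $d=2$, assume also that $g(x,\cdot)$ is $C^2$. Then $J_g$ is stable if and only if, for $x\in D$,*

$$g=a_1(x)\cdot n+a_2(x)\cdot(pn-b)+\big(a_3(x)\cdot n\big)|b|^2+a_4(x)\cdot(p^2n-2p\,b)$$

*with continuous vector fields $a_1,\dots,a_4$.*

*Proof.* By Theorem 2, stability is equivalent to equality in (6). Lemma 6 gives sufficiency. Conversely, assume equality and fix $x$. For $d=2$, Lemmas 7 and 9 apply directly.

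For $d=3$, equality in (6) is preserved when $g$ is composed with
$$(b,p,n)\mapsto(\lambda Ob,\ \lambda p+c,\ On),\qquad \lambda>0,\ c\in\mathbb R,\ O\in SO(3).$$
This group acts transitively on $\mathcal M\cap\{b\ne0\}$. Averaging over it with smooth, compactly supported approximate identities gives integrands that still satisfy equality, are smooth for $b\neq0$, and converge locally uniformly to $g$. By Lemmas 7 and 8, they lie in the twelve-dimensional span of the components of (7). Hence so does $g$.

The coefficients are continuous in $x$ because these components are linearly independent. ∎

## 5. Application

### 5.1. Roughening a smooth wall

**Lemma 10 (Roughening).** *Let $0<\delta\le1$, and let $g$ and $\psi$ be continuous and satisfy (3). Assume that for each $(x,m_0)$ some smooth profile with $A=0$ and slope at most $\delta$ satisfies $\langle g(x,\cdot)\rangle\le\psi(x,m_0)$. Let $\sigma$ be nondegenerate with smooth wall, and let $\varepsilon>0$. Then there is a nondegenerate state $\sigma'$ with*
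$$J_g(\sigma')\le J_\psi(\sigma)+\varepsilon .$$
*Its wall is a smooth normal graph over $\Gamma$, of height less than $\varepsilon$ and slope less than $\delta+\varepsilon$, and encloses the same volume. The velocity in $H^1(D)$ and the force $\int_\Gamma N_2\,dS$ change by less than $\varepsilon$.*

*Proof.* Let $\tau>0$ be small, and reserve a patch of $\Gamma$ of area less than $\tau$. Each of the two steps below changes the volume by $o(1)$. We restore it by an $o(1)$ multiple of a fixed bump in this patch.

First we flatten the wall. Cover all but area $2\tau$ of $\Gamma$ by finitely many disjoint graphs over cubes in tangent planes, of side at most $\lambda$. Multiply each graph function by a cut-off that equals one near the boundary of the cube and vanishes on the concentric cube scaled by $1-\tau$. The wall changes by $O(\lambda/\tau)$ in $C^1$. By Lemmas 3 and 5(ii), for small $\lambda$ we obtain a nondegenerate state $\sigma_1$ with $J_\psi(\sigma_1)\le J_\psi(\sigma)+\tau$. Its wall is flat except on a set of area $O(\tau)$. By the uniform $L^r$ bound, this set contributes $O(\tau^{1-2/r})$ to both $J_g$ and $J_\psi$.

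Next we corrugate. The wall values of $\sigma_1$ are continuous. For a fixed profile, the cell flow is linear in $(b_0,p_0)$, so $\langle g(x,\cdot)\rangle$ is continuous in $(x,b_0,p_0)$. We can therefore divide the flat parts into small cubes, on each of which a single profile $\varphi$ satisfies $\langle g\rangle\le\psi+\tau$. On each such cube add $\chi(y)2^{-k}\varphi(2^ky)$, where the cut-offs $\chi$ differ from one on a set of total area at most $\tau$. Lemmas 3 and 5 give states with
$$\limsup_kJ_g(\sigma_k)\le J_\psi(\sigma)+O(\tau^{1-2/r}).$$

In both steps the velocity converges by Lemma 3, and the force converges by Theorem 3. ∎

**Corollary 1 (Legendre condition).** *Let $\sigma$ be nondegenerate with smooth wall. Suppose that it minimizes $J_g$ among states with $C^1$-close smooth walls, equal volume and $H^1$-close velocity. Then $\mathcal L_\xi g(x,m(x))\ge0$ for all unit tangents $\xi$, at every $x\in\Gamma$ where $g(x,\cdot)$ is $C^2$ near $m(x)$.*

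*Proof.* Otherwise, Lemma 7 gives a sinusoid of arbitrarily small slope with $\langle g\rangle<g$ at $(x,m(x))$. By continuity, rotated copies of it do the same at nearby points of $D\times\mathcal M$. Apply Lemma 10 with $\psi$ equal to $g$ minus a small bump, using the flat profile elsewhere. ∎

**Remark 1 (Friction and pressure drag).** For a constant direction $a$, formula (8) gives
$$\mathcal L_\xi(-a\cdot b)=4(a\cdot\xi)(b\cdot\xi)=-\mathcal L_\xi(p\,a\cdot n).$$
So friction drag and pressure drag are each unstable, although their sum is stable. Taking $\xi=b/|b|$ shows that friction drag has no smooth nondegenerate local minimizer at which its density $-a\cdot b$ is positive anywhere.

### 5.2. Cell inequalities for shear and pressure

On a profile of slope at most $L'<1$, the angle between $n$ and $n_0$ is at most $2\arctan L'<\pi/2$. By Lemma 6, $\mathrm E f:=\langle f\,n\cdot n_0\rangle$ is the expectation for a probability measure. We write $\|\cdot\|$ for its $L^2$ norm. Define $s\perp n_0$, $W$ and $S$ by
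$$\frac n{n\cdot n_0}=n_0-s,\qquad W=\sqrt{1+|s|^2},\qquad S=\sup|s| .$$
Then $\langle f\rangle=\mathrm E[fW]$ and $b\cdot n_0=b\cdot s$. Lemma 6 gives

$$\begin{gathered}\mathrm Es=0,\qquad \mathrm E[p(n_0-s)-bW]=p_0n_0-b_0,\\ \mathrm E|b|^2=|b_0|^2,\qquad \mathrm E[|b|^2s]=0,\qquad \mathrm E[p^2-2pW\,b\cdot s]=p_0^2 .\end{gathered} \tag{10}$$

**Lemma 11 (Target pressure).** *For $d=2$ and continuous $p_t$, the integrand $(p-p_t(x))^2$ satisfies the cell inequality for slope $0.21$.*

*Proof.* Here $S\le\tan(2\arctan0.21)<0.45$. If $\omega_0=0$, then $p=p_0$ and the claim follows from $W\ge1$. Otherwise regard $s=\tan\theta$ as a scalar, and put $P=p-p_0$ and $B=\omega-\omega_0$. Then (10) gives
$$\mathrm EP=\mathrm E[Bs],\qquad 2\omega_0\mathrm E[Bs]=-\mathrm E[B^2s],\qquad \mathrm EB^2=-2\omega_0\mathrm EB=2\omega_0\mathrm E[Ps].$$
Hence $|\mathrm EP|\le S\,|\mathrm E[Ps]|$.

Let $c=p_0-p_t(x)$ and $e=P+c$. Then
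$$|c\,\mathrm E[Ps]|=|\mathrm E[Pes]-\mathrm E[P^2s]|\le\|P\|\|es\|+S\|P\|^2 .$$
It follows that
$$\begin{aligned}\langle e^2\rangle-c^2&=\|P\|^2+2c\,\mathrm EP+\mathrm E[e^2(W-1)]\\&\ge(1-2S^2)\|P\|^2-2S\|P\|\|es\|+\frac{\|es\|^2}{1+\sqrt{1+S^2}} .\end{aligned}$$
This quadratic form is nonnegative when $S^2(1+\sqrt{1+S^2})\le1-2S^2$, which holds for $S\le0.45$. ∎

**Lemma 12 (Powers of the shear).** *Let $0<q<2$ and $4q^2-8q+1>0$. Then $|b|^q$ satisfies the cell inequality for some slope $L'(q)>0$.*

*Proof.* The case $b_0=0$ is trivial, so we may assume $|b_0|=1$ and $p_0=0$. Put
$$B=b-b_0,\qquad \beta=B\cdot b_0,\qquad s_1=s\cdot b_0,\qquad \epsilon=\|s\| .$$
For slopes at most $1/2$, $|s|$ is comparable to $|\nabla\varphi|$. So (5) gives, with a fixed $r\in(2,3]$,
$$\|B\|+\|p\|\le C\epsilon,\qquad \mathrm E|B|^r\le CS^{r-2}\epsilon^2 .$$
Below, $o(\epsilon^2)$ denotes terms bounded by $CS^{r-2}\epsilon^2$.

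Take the $b_0$-component of the second identity in (10), and then the third and the last identity. They give
$$\mathrm E[ps_1]+\mathrm E\beta+\tfrac12\epsilon^2=o(\epsilon^2),\qquad 2\mathrm E\beta=-\|B\|^2,\qquad \|p\|^2=2\mathrm E[ps_1]+o(\epsilon^2).$$
The last relation and the Cauchy–Schwarz inequality imply $\|p\|^2\le4\|s_1\|^2+o(\epsilon^2)$. Therefore
$$\|B\|^2=\epsilon^2+\|p\|^2+o(\epsilon^2)\le\epsilon^2+4\|s_1\|^2+o(\epsilon^2).$$
Since $B\cdot n_0=s_1+B\cdot s$, we obtain
$$\|\beta\|^2\le\|B\|^2-\|B\cdot n_0\|^2\le\epsilon^2+3\|s_1\|^2+o(\epsilon^2)\le4\epsilon^2+o(\epsilon^2).$$

For all $B$,
$$|b|^q=1+\tfrac q2(|b|^2-1)-\tfrac12q(2-q)\beta^2+O(|B|^r).$$
Moreover, $\mathrm E[|b|^q(W-1)]=\frac12\epsilon^2+o(\epsilon^2)$. Using $\mathrm E|b|^2=1$, we conclude that
$$\langle|b|^q\rangle\ge1+\tfrac12(4q^2-8q+1)\epsilon^2-CS^{r-2}\epsilon^2 .$$
This is at least one when the slope is small. ∎

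### 5.3. Results

**Theorem 4 (Existence of optimal shapes).** *Assume that $\mathcal A(L)$ is nonempty. The following objectives attain their minimum on $\mathcal A(L)$.*

*(a) For every $L$: each $J_g$ satisfying (3) and the cell inequality. This includes the stable objectives of Theorem 3, as well as $\int_\Gamma|b|^2dS$, $\int_\Gamma|pn-b|\,dS$ and $\int_\Gamma|pn-b|^2dS$. The peak shear $\operatorname{ess\,sup}_\Gamma|b|$ also attains its minimum in $[0,\infty]$.*

*(b) For $L<1$: $\int_\Gamma\Phi(x,|b|^2)\,dS$, with values in $[0,\infty]$, where $\Phi\ge0$ is continuous and convex in its second argument. This includes $\int_\Gamma|b|^qdS$ for $q\ge2$, and $\int_\Gamma(|b|-b_t(x))^2dS$ for a continuous target $b_t\ge0$.*

*(c) For $d=2$ and $L\le1/5$: $\int_\Gamma(p-p_t(x))^2dS$ for a continuous target $p_t$.*

*Proof.* By Lemma 2, a minimizing sequence has a subsequence converging with slope $L$ to a state in $\mathcal A(L)$. It remains to check lower semicontinuity.

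For (a), use Theorem 2. The three listed integrands are $|N_3|$, $|N_2|$ and $|N_4-N_3|$, so Lemma 6 and the triangle inequality give (6). For the peak shear, apply Lemma 5(i) to the $z$-component of $N_3$. It gives $|b_k|^2\rightharpoonup|b|^2$ as functions of $y$ in each chart, and upper bounds pass to weak limits.

For (b), Jensen's inequality and (10) give, for every slope less than one,
$$\langle\Phi(x,|b|^2)\rangle\ge\mathrm E\,\Phi(x,|b|^2)\ge\Phi(x,|b_0|^2).$$
If $\Phi$ grows at most linearly, Theorem 2 applies. In general, $\Phi$ is the increasing limit of the functions
$$\Phi_j(x,t)=\inf_{t'\ge0}\big(\Phi(x,t')+j|t-t'|\big),$$
which are nonnegative, continuous, convex in $t$ and of linear growth. A supremum of lower semicontinuous functionals is lower semicontinuous.

Part (c) follows from Lemma 11 and Theorem 2. ∎

**Theorem 5 (Critical exponent for the wall shear).** *Let $q>0$, $q_\pm=1\pm\sqrt3/2$ and $I_q=\int_\Gamma|b|^q\,dS$.*

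*(a) If $q>q_+$ or $q<q_-$, there is $L(q)>0$ such that $I_q$ is lower semicontinuous along sequences converging with slope $L\le L(q)$. It attains its minimum on every nonempty $\mathcal A(L)$ with such $L$.*

*(b) If $q_-<q<q_+$, the cell inequality fails for every positive slope. No nondegenerate state with smooth wall and $b\not\equiv0$ is a local minimizer in the sense of Corollary 1.*

*(c) Let $q_-<q<q_+$, let $\sigma$ be nondegenerate with smooth wall, and let $\varepsilon>0$. Then there is a nondegenerate state $\sigma'$ for the same data with $I_q(\sigma')<\varepsilon$. Its wall is smooth, isotopic to $\Gamma$, within Hausdorff distance $\varepsilon$ of $\Gamma$, and encloses the same volume. Its velocity in $H^1(D)$ and its total force differ from those of $\sigma$ by less than $\varepsilon$.*

*Proof.* Part (a) follows from Lemma 12 and Theorem 2 when $q<2$, and from the proof of Theorem 4(b) when $q\ge2$.

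For $\xi=b/|b|$ we have $w=0$, and (8) gives
$$\mathcal L_\xi|b|^q=(4q^2-8q+1)|b|^q .$$
This is negative exactly when $q_-<q<q_+$. Lemma 7 and Corollary 1 give (b).

For (c), fix one small sinusoid with crests perpendicular to $b_0$. By rotation invariance and homogeneity, it satisfies $\langle|b|^q\rangle=\kappa|b_0|^q$ for all $m_0$, with a single constant $\kappa<1$. Lemma 10 therefore applies with $\psi=\kappa|b|^q$. Its output is again a nondegenerate state with smooth wall, so it can be iterated. Using the tolerance $2^{-j-1}\varepsilon$ in step $j\ge1$, we obtain
$$I_q(\sigma_j)\le\kappa^jI_q(\sigma)+\varepsilon/2,$$
while the accumulated changes of wall, velocity and force stay below $\varepsilon$. Take $j$ large. ∎

The exponent $q=1$ belongs to case (c). Thus, at any Reynolds number at which the flow is nondegenerate, the total skin friction of a smooth body can be removed almost completely by an arbitrarily small displacement of its wall. The drag remains almost unchanged and becomes pressure drag. The slopes of these walls are not claimed to stay bounded as $\varepsilon\to0$.

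## 6. Summary

For integrands of quadratic growth, lower semicontinuity of a surface objective in steady Navier–Stokes flow is decided by a linear Stokes cell problem that does not involve the Reynolds number. The objectives that do not react to roughness are those built from the four densities (7), with a $C^2$ assumption in the plane. Drag and lift are among them, while their friction and pressure parts are not. The same densities yield optimal Lipschitz shapes for several nonlinear objectives, and they show that the exponent $1+\sqrt3/2$ found by sinusoidal walls is sharp for small slopes.

Three questions are not settled here: the borderline exponents $q_\pm$, the necessity of the slope bounds in Theorems 4 and 5(a), and the cell inequality for pressure matching in three dimensions.
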